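\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\def\Z{\mathbb{Z}}
\def\P{{\mathbf P}}
\def\E{{\mathbf E}}
\def\A{{\mathcal A}}
\def\D{{\mathcal L}}

\begin{document}

\title[Random multiple access at the critical input rate]{Stability of a random multiple access model with adaptive energy harvesting at the critical input rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

{\small
\begin{quote}
\noindent{\sc Abstract.} We consider slotted ALOHA with infinitely many users, where each transmission costs a unit of energy and a message harvests a unit with a probability $\mu(q)$ that depends on the backlog $q$. For unit batteries and $\mu(q)=\min(c/q,1)$, Foss, Kim and Turlikov found the stability threshold $ce^{-c}$. We determine what happens at the threshold. More generally, for $\mu(q)=c/q+b/q^2+O(q^{-3})$ and under a non-degeneracy condition, we give explicit necessary and sufficient conditions for positive recurrence, null recurrence and transience. The i.i.d.\ input needs only a finite mean. The batteries may have any capacity and may self-discharge, and the transmission probability may increase with the stored energy. For unit batteries without self-discharge and a transmission probability below one, we also show that no function $\mu$ stabilises an input rate above $1/e$.

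\medskip

\noindent{\bf Keywords:} random multiple access; energy harvesting; ALOHA algorithm; critical case; null recurrence; Lamperti problem.
\end{quote}
}

\section{Introduction}

A limited energy supply acts as a form of congestion control in a random access system, since a user with an empty battery cannot cause a collision. Stability under energy harvesting was studied for finitely many users by Jeon and Ephremides \cite{JE}. Foss, Kim and Turlikov \cite{FKT} introduced a model with infinitely many users. Each message has a unit battery, which is charged with probability $\min(c/q,1)$ per slot when there are $q$ messages in the system. They proved stability for input rates $\lambda<ce^{-c}$ and instability for $\lambda>ce^{-c}$. Rezler and Chebunin extended this analysis to unlimited batteries \cite{RC1} and to batteries with self-discharge \cite{RC2}. To our knowledge, the critical rate has not been treated for any of these models.

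In this paper we obtain a necessary and sufficient stability condition for a model that allows any battery capacity and self-discharge. It holds for harvesting probabilities of the form \eqref{mu} below, under the non-degeneracy condition (A). At the critical rate the system may be positive recurrent, null recurrent or transient. The outcome depends on quantities that have no effect on the threshold of \cite{FKT}, such as the transmission probability and the variance of the input. In one boundary case it depends on the tail of the input as well. We also find which moments of the stationary backlog are finite at the critical rate. A second theorem, for unit batteries without self-discharge and a transmission probability below one, allows an arbitrary harvesting function.

At the critical rate the averaged drift of the backlog is of order $1/q$, which is the regime studied by Lamperti \cite{Lam}. For one-dimensional chains, Denisov, Korshunov and Wachtel \cite{DKW} build test functions from truncated moments, by analogy with diffusions. Georgiou and Wade \cite{GW} and Lo and Wade \cite{LW} classify such chains when they are modulated by a second coordinate, and \cite{LW} corrects the test function by a solution of a Poisson equation. We use both ideas, together with the Poisson limit for the number of charged messages from \cite{FKT}. The classification in \cite{LW} does not apply here, because it requires a finite modulating space and more than two moments. Our modulating space is infinite even for unit batteries, and we assume only one moment.

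\section{The model}

Time is slotted. The numbers $\xi_n$ of new messages are i.i.d.\ copies of a $\Z_+$-valued random variable $\xi$ with mean $\lambda\in(0,1)$ and variance $\sigma^2\le\infty$. Each message has a battery of capacity $m\in\{1,2,\ldots,\infty\}$. The \emph{level} of a message is the number of energy units it holds, and the message is \emph{charged} if its level is positive. New messages have level $0$.

Let $q_n$ be the number of messages at the beginning of slot $n$, not counting the $\xi_n$ new ones. The following happens in this slot, all random choices being independent.

(a) A message of level $i\ge1$ transmits with probability $p_i$, leaks with probability $r_i$, and is idle otherwise. A transmission or a leak lowers its level by one. If exactly one message transmits, then it leaves the system. We write $S_n$ for the indicator of this event.

(b) Each message, old or new, is offered a unit of energy with probability $\mu(q_n)\in(0,1]$. The offer is accepted by a message that began the slot at level $0$, and by an idle charged message of level less than $m$. All other offers are lost.

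We assume that $0<p_1\le p_2\le\ldots$ and write $p=p_1$. The \emph{phase} is the vector $y=(v_1,v_2,\ldots)$, where $v_i$ is the number of messages of level $i$. We put $|y|=\sum_i v_i$. The empty phase is denoted by $0$, and the phase with a single message, of level $i$, by $e_i$. Then $X_n=(q_n,y_n)$ is a countable Markov chain, and
$$
q_{n+1}=q_n+\xi_n-S_n .
$$
The model of \cite{FKT} is the case $m=1$, $r_1=0$, $\mu(q)=\min(c/q,1)$.

Except in Theorem \ref{t2}, we assume that, for some $c>0$ and real $b$,
\begin{equation}\label{mu}
\mu(q)=\frac cq+\frac b{q^2}+O(q^{-3}),\qquad q\to\infty,
\end{equation}
and that the following non-degeneracy condition holds:
\begin{itemize}
\item[(A)] $\P(\xi\ge2)>0$, or $p_i<1$ for all $i$, or $\mu(q)<1$ for all $q\ge1$.
\end{itemize}

Fix $N_0\ge1$ such that $\mu(q)\le p/16$ for $q>N_0$. Every state $(q,0)$ with $q>N_0$ is accessible from every state. Indeed, each alternative in (A) allows the backlog to become arbitrarily large. Slots with arrivals and without offers can then empty the phase without lowering the backlog, and after that messages can be charged and sent one at a time. These states are aperiodic, since $\P(\xi=0)>0$.

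\section{Main results}

Take a state that is accessible from all states. The system is \emph{recurrent} if this state is reached a.s.\ from every state. A recurrent system is \emph{stable} if the mean return time is finite, and \emph{null recurrent} otherwise. The system is \emph{transient} if all states are transient. In the last two cases it is \emph{unstable} in the sense of \cite{FKT}: the backlog plus the total stored energy tends to infinity in probability.

Put
$$
d=p_1+r_1,\qquad \theta=p_1/d,\qquad a=c\theta,\qquad \lambda_*=ae^{-a}.
$$
Let $\beta=0$ if $m=1$, and let $\beta=(1-d)(1-\theta e^{-a})p_2/(p_2+r_2)$ if $m\ge2$. Define
\begin{equation}\label{kappa}
\kappa=e^{-a}\Big\{a^2\Big(1-\frac a2\Big)+(1-a)\Big(a\lambda_*+\theta b-\frac{c^2(\theta-\beta)}{d}\Big)\Big\},
\end{equation}
$$
s^2=\lambda(1-\lambda)+\sigma^2,\qquad s_n^2=\lambda(1-\lambda)+\E\big((\xi-\lambda)^2;\ \xi<n\big).
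$$

\begin{theorem}\label{t1}
Assume \eqref{mu} and {\rm(A)}.

{\rm(I)} The system is stable if $\lambda<\lambda_*$ and transient if $\lambda>\lambda_*$.

{\rm(II)} Let $\lambda=\lambda_*$. The system is stable if and only if $2\kappa>s^2$. It is transient if and only if
\begin{equation}\label{series}
\sum_{n\ge1}\exp\Big(2\kappa\sum_{j=1}^n\frac1{js_j^2}\Big)<\infty .
\end{equation}
Otherwise it is null recurrent. In particular, it is transient if $2\kappa<-s^2$, and null recurrent if $-s^2<2\kappa\le s^2$, which includes the case $\sigma^2=\infty$.

{\rm(III)} Let $\lambda=\lambda_*$, $2\kappa>s^2$ and $\alpha>0$. The stationary backlog has a finite moment of order $\alpha$ if and only if $\E\xi^{\alpha+2}<\infty$ and $2\kappa>(\alpha+1)s^2$.
\end{theorem}

Part (I) is the kind of statement obtained in \cite{FKT,RC1,RC2}. The new parts are (II) and (III).

\begin{remark}
In the model of \cite{FKT},
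$$
\kappa=c^2e^{-c}\Big(1-\frac c2+(c-1)\Big(\frac1p-e^{-c}\Big)\Big).
$$
All three types of behaviour occur for Poisson input of rate $ce^{-c}$. If $c=2$, the system is stable for every $p$, and the mean backlog is finite exactly when $p<1$. If $c=1/2$, the system is transient for $p<2/11$ and null recurrent for $p\ge2/11$.
\end{remark}

\begin{remark}
The largest threshold, $1/e$, corresponds to $a=1$. If $\lambda=\lambda_*=1/e$, then $2\kappa=\lambda<2\lambda(1-\lambda)\le s^2$. So every system covered by Theorem \ref{t1} is null recurrent at this point.
\end{remark}

\begin{remark}
Let $\lambda=\lambda_*$ and $2\kappa=-s^2$. The series \eqref{series} diverges if $\E\xi^2\log(1+\xi)<\infty$. If $\E(\xi^2;\xi\ge n)\sim\varkappa s^2/\log n$, then its terms are $n^{-1}(\log n)^{-\varkappa+o(1)}$, and the system is transient for $\varkappa>1$. Thus the first two moments of the input do not decide this case.
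\end{remark}

\begin{remark}
In the model of \cite{FKT}, condition {\rm(A)} fails only if $p=1$, $c\ge1$ and $\xi\le1$ a.s. This case has to be excluded even from part {\rm(I)}: a system that starts empty then never holds more than one message, whatever $\lambda$ is.
\end{remark}

Now we drop \eqref{mu}. Let $c_-=\liminf q\mu(q)$ and $c_+=\limsup q\mu(q)$, with values in $[0,\infty]$. Let $\lambda_-$ and $\lambda_+$ be the minimum and the maximum of $\Lambda(z)=ze^{-z}$ on $[c_-,c_+]$, where $\Lambda(\infty)=0$.

\begin{theorem}\label{t2}
Let $m=1$, $r_1=0$ and $p<1$, and let $\mu:\Z_+\to(0,1]$ be arbitrary. The system is stable if $\lambda<\lambda_-$ and transient if $\lambda>\lambda_+$. In particular, it is transient for every $\mu$ if $\lambda>1/e$.
\end{theorem}

The cases $q\mu(q)\to0$ and $q\mu(q)\to\infty$ were noted in \cite[Remark 3]{FKT}. The constant $1/e$ is familiar from controlled ALOHA, see \cite{HvL}.

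\section{Auxiliary lemmas}

We write $\D F(x)=\E_xF(X_1)-F(x)$, and $\xi=\xi_0$ when we consider the first step. The letter $C$ denotes constants that may change from line to line.

We use the following standard drift criteria, see \cite{MT}. Suppose that some state is accessible from all states, that $F\ge0$, and that $\D F$ is finite.
\begin{itemize}
\item If all sets $\{F\le K\}$ are finite and $\D F\le0$ outside a finite set, then the system is recurrent.
\item If $\D F\le-\varepsilon(1+q)^\alpha$ outside a finite set, with $\varepsilon>0$ and $\alpha\ge0$, then the system is stable and the stationary backlog has a finite moment of order $\alpha$. For $\alpha=0$, the drift may be taken over any fixed number of steps \cite{FK}.
\end{itemize}

The first lemma controls the stored energy.

\begin{lemma}\label{l1}
There are $\omega\in(1,2]$, $\rho<1$ and a bounded function $\chi\ge1$, equal to $1$ for $q\ge N_0$, with the following property. Put
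$$
V(y)=1+\sum_iv_i\omega^i,\qquad \widehat V(q,y)=1+\chi(q)\sum_iv_i\omega^i .
$$
Then, for all states $x=(q,y)$ and all $\ell\in[1,3]$,
\begin{equation}\label{weight}
\E_x\big(\widehat V(X_1)^\ell\mid\xi\big)\le\rho\widehat V(x)^\ell+C\Big(1+\frac{\xi}{q+1}\Big)^\ell .
\end{equation}
\end{lemma}

\begin{proof}
All expectations are conditional on $\xi$. Give a message of level $i\ge1$ the weight $\chi(q)\omega^i$, and give weight $0$ to empty and departed messages. For a charged message, let $Z$ be the ratio of its new weight to its old one. We show that $\E Z^3\le\rho_0^3$ for some $\rho_0<1$, unless both $q\le N_0$ and $i\le i_0$, where $i_0$ is a constant.

If $q>N_0$, then $\chi(q_1)=\chi(q)=1$. For any $\omega\in(1,2]$,
$$
\E Z^3\le1-p(1-\omega^{-3})+\mu(q)(\omega^3-1)\le1-p(\omega^3-1)/16 .
$$
For $q\le N_0$ there are three cases.
\begin{itemize}
\item If $m<\infty$, take $\omega=2$, $\chi=1$ and $i_0=m$.
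\item If $m=\infty$ and $\bar p=\sup p_i<1$, the message leaves with probability at least $\varepsilon=p(1-\bar p)^{N_0}$. Take $\chi=1$ and choose $\omega$ with $(1-\varepsilon)\omega^3<1$.
\item If $m=\infty$ and $p_i\to1$, take $\omega=2$ and $\chi(q)=2^{(N_0-q)^+}$. A transmitting message either leaves or collides, and in the latter case $q_1\ge q$. So $Z\le1/2$ if it transmits, while $Z\le4$ always. Hence $\E Z^3\le1/8+64(1-p_i)\le1/2$ for large $i$.
\end{itemize}

The exceptional messages have a bounded total weight after the step. The number of newly charged messages is binomial with parameters $q-|y|+\xi$ and $\mu(q)\le C/(q+1)$, so its $L^3$ norm is at most $C(1+\xi/(q+1))$. By Minkowski's inequality,
$$
\|\widehat V(X_1)\|_3\le\rho_0\widehat V(x)+C\big(1+\xi/(q+1)\big).
$$
This gives \eqref{weight} for any $\rho\in(\rho_0,1)$.
\end{proof}

Next we introduce the \emph{limit chain} $Y_n$ on phases. In each slot the charged messages act as in (a) and receive no offers, and then a Poisson$(c)$ number of messages of level $1$ is added. Let $\E^0_y$ and $P$ be its expectation and its transition operator. Let $\phi(y)$ be the probability of a success in phase $y$, which is the same for both chains.

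A message of level $1$ drops out of the phase at its first transmission or leak, whatever the others do. So the law $\pi$ of a Poisson$(\nu)$ number of messages of level $1$, where $\nu=c/d$, is stationary. Mark each message by the slot in which it transmits, if there is one. By Poisson splitting, in the stationary chain the numbers $B_0,B_1,\ldots$ of transmissions are i.i.d.\ Poisson with mean $\nu p=a$, and $Y_1$ is independent of $B_0$. In particular, $\pi\phi=\lambda_*$.

\begin{lemma}\label{l2}
If $|H|\le CV^t$ with $t\ge0$, then $\Gamma H=\sum_{n\ge0}(P^nH-\pi H)$ converges absolutely, $|\Gamma H|\le CV^{t+1/4}$, and $H+P\Gamma H-\Gamma H=\pi H$.
\end{lemma}

\begin{proof}
Run the limit chain from $y$ and from $\pi$ with the same added messages. The two copies agree once all initial messages have dropped out. The mean weight of an initial message is multiplied in each slot by at most $\varrho=1-p(1-1/\omega)$. So the copies differ at time $n$ with probability at most $CV(y)\varrho^n$.

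Weights do not increase, and the number of added messages that are present is stochastically dominated by Poisson$(\nu)$. Hence every $L^j$ norm of $V(Y_n)$ is at most $C_jV(y)$. H\"older's inequality gives $|P^nH-\pi H|\le CV^t(V\varrho^n)^{1/4}$, and the claims follow.
\end{proof}

Put $h=-\Gamma\phi$, so that
\begin{equation}\label{h}
|h|\le CV^{1/4},\qquad Ph-h=\phi-\lambda_* .
\end{equation}
Let $\nabla h(y)=h(y+e_1)-h(y)$. For a charged message $j$, let $P_j$ be the operator $P$ modified so that this message receives an offer. Define
\begin{align*}
G(y)&=\E^0_y\big(\tfrac12(\lambda-S_0)^2+(\lambda-S_0)h(Y_1)\big),\\
R(y)&=(b+c\lambda-c|y|)P\nabla h(y)-\frac{c^2}2P\nabla^2h(y)+c\sum_{j=1}^{|y|}(P_jh-Ph)(y).
\end{align*}
Both functions are $O(V^{5/4})$. The next lemma shows how they arise and computes their means.

\begin{lemma}\label{l3}
{\rm(I)} Let $q$ be large, $\xi\le q$ and $V=V(y)$. If $|\varphi(S,\cdot)|\le CV(\cdot)^t$ for $S=0,1$, where $0\le t\le3/2$, then
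$$
\E_x\big(\varphi(S_0,y_1)\mid\xi\big)=\E^0_y\varphi(S_0,Y_1)+O\big(V^{t+1}(1+\xi)/q\big).
$$
Moreover,
$$
\E_x\big(h(y_1)\mid\xi\big)=Ph(y)+\frac{R(y)+c(\xi-\lambda)P\nabla h(y)}q+O\big(V^{9/4}(1+\xi)^2/q^2\big).
$$

{\rm(II)} If $\lambda=\lambda_*$, then $\pi G=\lambda(1-\lambda)/2$ and $\pi R=-\kappa$.
\end{lemma}

\begin{proof}
(I) Put $z=(1+|y|+\xi)/q$, so that $z\le3$ and $z\le V(1+\xi)/q$. Given $\xi$, the step has three independent ingredients: the actions of the charged messages, the set $J$ of charged messages that receive offers, and the number $A$ of newly charged messages. The law of $J$ is
$$
\delta_\emptyset+\frac cq\sum_j(\delta_{\{j\}}-\delta_\emptyset)+O(z^2)
$$
in total variation.

For the law of $A$, we work in the convolution algebra of signed measures on $\Z_+$ with the norm $\|\varpi\|=\sum_i2^i|\varpi(i)|$. Put $D=\delta_1-\delta_0$ and $n=q-|y|+\xi\le2q$. By \eqref{mu},
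$$
n\mu(q)=c+\frac{b+c\xi-c|y|}q+O(z^2),\qquad n\mu(q)^2=\frac{c^2}q+O(z^2).
$$
Therefore the law of $A$ is
$$
e^{n\log(1+\mu(q)D)}=e^{cD}\Big(1+\frac{(b+c\xi-c|y|)D-c^2D^2/2}{q}\Big)+O(z^2).
$$
Here $e^{cD}$ is the Poisson$(c)$ law. The first-order terms in both expansions are $O(z)$.

Since $V(y_1)\le2V+2A$, the conditional mean of $|\varphi(S_0,y_1)|$ given $J$ and $A$ is at most $C2^AV^t$. Integrating against the product of the two expansions gives both formulas.

(II) In the stationary limit chain, $S_0$ has mean $\lambda$ and is independent of $Y_1$. This gives $\pi G$.

Add one extra message to the stationary chain. This does not change the counts $B_n$ of the other messages. The event that the extra message transmits in slot $n$ depends only on its own actions and on $B_0,\ldots,B_{n-1}$. On this event the probability of a success changes from $ae^{-a}$ to $e^{-a}$, that is, by $\Delta=(1-a)e^{-a}$. The mean number of transmissions of the extra message is $\theta$ if it starts at level $1$. It is $\theta_2+(1-\theta_2e^{-a})\theta$ if it starts at level $2$, where $\theta_2=p_2/(p_2+r_2)$. As $h=\sum_n(\lambda_*-P^n\phi)$, we get
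$$
\pi\nabla h=-\theta\Delta,\qquad \E_\pi\big(h(y+e_2)-h(y+e_1)\big)=-\theta_2(1-\theta e^{-a})\Delta,
$$
the second formula being for $m\ge2$.

Two extra messages of level $1$ contribute to the second difference only if they transmit in the same slot. For slot $n$ this has probability $p^2(1-d)^{2n}$. The second difference of $i\mapsto\P(B_n+i=1)$ at $0$ is $(a-2)e^{-a}$. Hence
$$
\pi\nabla^2h=\frac{(2-a)e^{-a}p^2}{d(2-d)} .
$$

Finally, use the Poisson identity $\E_\pi|y|H(y)=\nu\E_\pi H(y+e_1)$, and recall that a message of level $1$ is idle with probability $1-d$. This gives
$$
\E_\pi|y|P\nabla h=\nu\big(\pi\nabla h+(1-d)\pi\nabla^2h\big),\qquad \E_\pi\sum_j(P_jh-Ph)=-\nu\beta\Delta .
$$
Since $c^2/2+c\nu(1-d)=c^2(2-d)/(2d)$, we obtain
$$
\pi R=-(b+c\lambda-c\nu)\theta\Delta-\tfrac12a^2(2-a)e^{-a}-c\nu\beta\Delta=-\kappa. \qedhere
$$
\end{proof}

We now turn functions of the backlog into test functions for $X_n$. Fix $k\in\{1,2\}$, $\gamma\ge0$ and $M>0$, and assume that
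\begin{equation}\label{mom}
\E\xi^k+\E\xi^{\gamma+1/2}<\infty,\qquad\text{and that }\lambda=\lambda_*\text{ if }k=2 .
\end{equation}
A function $u\in C^2[t_0,\infty)$, where $t_0\ge1$, is \emph{admissible} if it is either positive, or negative and integrable, and
$$
-3\le tu'(t)/u(t)\le\gamma,\qquad t^2|u''(t)|\le M|u(t)| .
$$
Put $f(t)=\int_{t_0}^tu$ if $u>0$, and $f(t)=\int_t^\infty|u|$ if $u<0$. In both cases $f'=u$, and $f(t)\ge t|u(t)|/C$ for $t\ge2t_0$. Write $\zeta=\xi-\lambda$ and define
\begin{equation}\label{Af}
\A f(q)=\E f(q+\zeta)-f(q)+(\lambda-\lambda_*)u(q)+\frac{\lambda(1-\lambda)}2u'(q)-\frac{\kappa u(q)}q .
\end{equation}

\begin{lemma}\label{l4}
Let $u$ be admissible, with $\E f(t_0+\xi)<\infty$, and put $w(t)=|u(t)|t^{-k}$. There is a constant $C_0$ such that, for every large $N$, there are functions $F^+$ on the state space and $F^-$ on $\{q\ge N\}$ with the following properties.

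{\rm(I)} For $q>N$, we have $\D F^+\le\A f(q)+C_0w(q)$ and $\D F^-\ge\A f(q)-C_0w(q)$.

{\rm(II)} For $q\ge N$, we have $F^+\ge f(q)/2+w(q)V$ and $F^-\le2f(q)$. Also, $F^+(q,0)\le2f(q)$ and $F^-(q,0)\ge f(q)/2$.

{\rm(III)} For $q\le N$, we have $F^+(q,y)\ge F^+(N,y)$. On this set $\D F^+$ is finite, and $\D F^+\le-1$ except at finitely many states.

The constant $C_0$ depends on $u$ only through $\gamma$ and $M$. The lower bound on $N$ depends on $u$ only through $\gamma$, $M$ and $t_0$.
\end{lemma}

\begin{proof}
Functions written without arguments are evaluated at $q$ or at $y$. Let $g_1=\Gamma G$ and $g_2=\Gamma R$. Both are $O(V^{3/2})$ by Lemma \ref{l2}. Put $\ell=k+1/2$, $W=wV^\ell$, and
$$
F=f+uh\quad\text{if }k=1,\qquad F=f+uh+u'g_1+\frac uq\,g_2\quad\text{if }k=2 .
$$
In Steps 1--3, $q$ is large, so that $\widehat V=V$ before and after the step.

\emph{Step 1: $|\D F-\A f|\le CW$.} Let
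$$
\Theta=\E_x\big(F(X_1)\mid\xi\big)-F(x)-f(q+\zeta)+f(q).
$$
We must show that $\E\Theta$ equals the last three terms of \eqref{Af}, up to $O(W)$.

On $\{\xi>q\}$ we have $q_1\ge\xi$, and $|u(t)|\le C|u|(\xi/q)^\gamma$ for $q-1\le t\le q+\xi$. By \eqref{weight},
$$
|\Theta|\le C|u|\Big(\frac\xi q\Big)^\gamma\Big(V^{3/2}+\Big(\frac\xi q\Big)^{1/4}+\frac1\xi\Big(\frac\xi q\Big)^{3/2}\Big)\le C|u|V^{3/2}\Big(\frac\xi q\Big)^{\gamma+1/2}.
$$
By \eqref{mom}, this event contributes at most $C|u|V^{3/2}q^{-k}\le CW$ to $\E|\Theta|$.

Now let $\xi\le q$ and $k=2$. Put $\eta=\lambda-S_0$, so that $q_1=q+\zeta+\eta$. By Taylor's formula, with errors $O(|u|(1+\xi)^2q^{-2})$,
$$
f(q_1)-f(q+\zeta)\approx\eta u+(\eta\zeta+\eta^2/2)u',\qquad u(q_1)\approx u+(\zeta+\eta)u',
$$
and $u'(q_1)\approx u'$, $u(q_1)/q_1\approx u/q$. Applying Lemma \ref{l3}(I) to $h$, $\eta h$, $g_1$ and $g_2$, we get
\begin{align*}
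\Theta={}&u\,[\lambda-\phi+Ph-h]+u'\,[G+Pg_1-g_1]+\frac uq\,[R+Pg_2-g_2]\\
&+\zeta\Big\{u'(\lambda-\phi+Ph)+\frac{cu}qP\nabla h\Big\}+O\big((1+\xi)^2W\big).
\end{align*}
By \eqref{h} and Lemmas \ref{l2} and \ref{l3}(II), the square brackets equal $0$, $\lambda(1-\lambda)/2$ and $-\kappa$, respectively. The expression in braces is $O(|u|V^{1/4}/q)$ and does not depend on $\xi$. Since $\E(\zeta;\xi\le q)=O(1/q)$ and $\P(\xi>q)=O(q^{-2})$, the claim follows.

If $\xi\le q$ and $k=1$, use $f(q_1)-f(q+\zeta)\approx\eta u$ and $u(q_1)\approx u$, with errors $O(|u|(1+\xi)/q)$. The first formula of Lemma \ref{l3}(I) and \eqref{h} give $\Theta=(\lambda-\lambda_*)u+O((1+\xi)W)$. This suffices, because $\P(\xi>q)=O(1/q)$ and the last two terms of \eqref{Af} are now $O(W)$.

\emph{Step 2: the drift of $W$.} Since $-5\le tw'(t)/w(t)\le\gamma-k$,
$$
w(q_1)\le w(q)(1-1/q)^{-5}(1+\xi/q)^{\gamma-k}.
$$
Hence, by \eqref{weight},
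$$
\E_xW(X_1)\le w\,(1-1/q)^{-5}\Big(\rho V^\ell\,\E(1+\xi/q)^{\gamma-k}+C\,\E(1+\xi/q)^{\gamma+1/2}\Big).
$$
Both expectations tend to $1$ as $q\to\infty$. So $\D W\le-\frac12(1-\rho)W+Cw$ for large $q$. Put $F^\pm=F\pm KW$. For a large enough constant $K$, this and Step 1 give (I).

\emph{Step 3: the bounds.} Considering the cases $V\le q$ and $V>q$ separately, we find that $|F-f|\le C(|u|q^{1/2}+W)$. Also, $|u|q^{1/2}\le Cq^{-1/2}f$. This gives (II) for large $K$ and $N$.

\emph{Step 4: small backlogs.} Extend $F^+$ to all states by
$$
F^+(x)=F(q\vee N,y)+Kw(q\vee N)\widehat V(x)^\ell .
$$
This does not affect (I), as $q_1\ge q-1$. Let $q\le N$. By \eqref{weight} and \eqref{mom}, the drift of the first term is at most $C_NV^{\ell-1}$ in absolute value. For the second term, use
$$
w(q_1\vee N)\le w(N)(1+\xi/N)^{(\gamma-k)^+},\qquad w(q_1\vee N)\le C_N(1+\xi)^{\gamma-k}
$$
with the first and the second summand of \eqref{weight}, respectively. For large $N$, its drift is then at most $-\frac12(1-\rho)Kw(N)\widehat V^\ell+C_N$. Only finitely many phases have $V$ below a given bound, so (III) follows.
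\end{proof}

\begin{lemma}\label{l5}
Let $u$ be admissible and $\alpha\ge0$. In {\rm(I)} and {\rm(II)}, assume that $\E f(t_0+\xi)<\infty$ and that $\A f(q)+C_0w(q)\le0$ for large $q$.

{\rm(I)} If $u>0$ and $f(t)\to\infty$, then the system is recurrent. If, moreover, $\A f(q)+C_0w(q)\le-\varepsilon q^\alpha$ for some $\varepsilon>0$ and all large $q$, then it is stable and the stationary backlog has a finite moment of order $\alpha$.

{\rm(II)} If $u<0$, then the system is transient.

{\rm(III)} Let $\lambda=\lambda_*$, $0<u(t)\le t^{\alpha+1}$, $u'\ge0$ and $\A f(q)/w(q)\to\infty$, where $\A f=\infty$ is allowed. Then the system has no stationary law under which the backlog has a finite moment of order $\alpha$.
\end{lemma}

\begin{proof}
Part (I) follows from the drift criteria applied to $F^+$. For the other parts, take $N>N_0$ large, start from $(q,0)$ with $q>N$, and let $\tau=\min\{n:q_n=N\}$. The backlog cannot jump over $N$ from above.

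(II) The sequence $F^+(X_{n\wedge\tau})$ is a non-negative supermartingale. By Lemma \ref{l4}(II), $\P(\tau<\infty)\le4f(q)/f(N)$, which is less than $1$ for large $q$. So the state $(N,0)$, which communicates with $(q,0)$, is transient. Every state leads to it, and therefore every state is transient.

(III) Suppose that such a law exists. Then $(q,0)$ and $(N,0)$ lie in the same positive recurrent class, and so
\begin{equation}\label{cycle}
\E\sum_{n<\tau}q_n^\alpha<\infty;\qquad\text{in particular, }\E\tau<\infty .
\end{equation}
Take a smooth, concave, non-decreasing function $\psi$ with $\psi(z)=z$ on $[0,1]$ that is constant on $[2,\infty)$. Put $u_L=L\psi(u/L)$. These functions are admissible with the same $\gamma$ and $t_0$ as $u$, and with a constant $M$ that does not depend on $L$. Their primitives $f_L$ are convex, satisfy $f_L(t)\le2Lt$, and increase to $f$ as $L\to\infty$.

So Lemma \ref{l4} applies to all $u_L$ with the same $C_0$ and $N$. We may assume that $\A f\ge C_0w$ above $N$. Put
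$$
\varepsilon_L(j)=\big(C_0u_L(j)j^{-k}-\A f_L(j)\big)^+,\qquad j>N .
$$
By convexity, $\A f_L(j)\ge-|\kappa|u(j)/j$, and hence $\varepsilon_L(j)\le Cj^\alpha$. By monotone convergence, $\A f_L(j)\to\A f(j)$, and hence $\varepsilon_L(j)\to0$ for each $j$.

Summing the drift of $F_L^-$ and using Lemma \ref{l4}(II), we get
$$
2\,\E f_L(q_{n\wedge\tau})\ge\tfrac12f_L(q)-\E\sum_{i<\tau}\varepsilon_L(q_i).
$$
We have $q_{n\wedge\tau}\le q+\sum_{i<\tau}\xi_i$, which is integrable by Wald's identity. So the left-hand side tends to $2f_L(N)$ as $n\to\infty$. Now let $L\to\infty$. By \eqref{cycle} and dominated convergence, $4f(N)\ge f(q)$ for all $q>N$. This is impossible, since $f(q)\to\infty$.
\end{proof}

\section{Proof of Theorem \ref{t1}}

We apply Lemma \ref{l5} to a succession of functions $u$. Unless another value is given, $\gamma=0$.

\medskip
\emph{Non-critical rates.} Take $k=1$. If $\lambda<\lambda_*$, let $u=1$. Then $\A f+C_0w=\lambda-\lambda_*+O(1/q)$, and the system is stable.

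If $\lambda>\lambda_*$, let $u(t)=-t^{-2}$. We have
$$
|f(q+\zeta)-f(q)-\zeta u(q)|\le Cq^{-2}\min(|\zeta|,\zeta^2/q),
$$
so $\E f(q+\zeta)-f(q)=o(q^{-2})$. Therefore $\A f+C_0w\sim-(\lambda-\lambda_*)q^{-2}$, and the system is transient. This proves (I). From now on, $\lambda=\lambda_*$.

\medskip
\emph{Infinite variance.} Take $k=1$. For $u(t)=1/t$, Fatou's lemma gives
$$
q^2\big(\E f(q+\zeta)-f(q)\big)=-q^2\,\E\big(\zeta/q-\log(1+\zeta/q)\big)\to-\infty .
$$
The other terms of $\A f+C_0w$ are $O(q^{-2})$, so the system is recurrent.

For $u(t)=t^{1/2}$ and $\gamma=1/2$, the function $f$ is convex, and Fatou's lemma gives $q^{1/2}\A f(q)\to\infty$. By Lemma \ref{l5}(III) with $\alpha=0$, the system is not stable. The terms of \eqref{series} are $n^{o(1)}$, so the series diverges. This proves (II) for $\sigma^2=\infty$. From now on, $\sigma^2<\infty$ and $k=2$.

\medskip
\emph{Stability and moments.} Let $u(t)=\pm t^\vartheta$ be admissible, and suppose that $\E\xi^{2+(\vartheta-1)^+}<\infty$. Taylor's formula and dominated convergence give
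\begin{equation}\label{power}
\A f(q)+C_0w(q)=\Big(\frac{\vartheta s^2}2-\kappa+o(1)\Big)\frac{u(q)}q .
\end{equation}
Let $\alpha\ge0$. If $\E\xi^{\alpha+2}<\infty$ and $2\kappa>(\alpha+1)s^2$, take $u(t)=t^{\alpha+1}$ and $\gamma=\alpha+1$. By Lemma \ref{l5}(I), the system is stable and the moment of order $\alpha$ is finite.

Conversely, suppose that the system is stable and that this moment is finite. If $\E\xi^{\alpha+2}=\infty$, there is $\alpha'\in(0,\alpha]$ with $\E\xi^{\alpha'+3/2}<\infty=\E\xi^{\alpha'+2}$. Take $u(t)=t^{\alpha'+1}$ and $\gamma=\alpha'+1$. Then $\A f=\infty$, which contradicts Lemma \ref{l5}(III). So $\E\xi^{\alpha+2}<\infty$.

Suppose next that $2\kappa\le(\alpha+1)s^2$. Take
$$
u(t)=t^{\alpha+1}-t^{\alpha+1/2},\qquad\gamma=\alpha+3/2,
$$
with $t_0$ large. Then $u$ is admissible and $u'$ is positive and non-decreasing. Since $\zeta>-1$,
$$
\E f(q+\zeta)-f(q)\ge\tfrac12\sigma^2u'(q-1)=\tfrac12\sigma^2u'(q)+O(q^{\alpha-1}).
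$$
Consequently,
$$
\A f(q)\ge\frac{s^2}2\Big(u'(q)-(\alpha+1)\frac{u(q)}q\Big)+O(q^{\alpha-1})=\frac{s^2}4q^{\alpha-1/2}+O(q^{\alpha-1}).
$$
As $w(q)\le q^{\alpha-1}$, this again contradicts Lemma \ref{l5}(III). The case $\alpha=0$ gives the stability criterion in (II), and the case $\alpha>0$ gives (III).

\medskip
\emph{Recurrence and transience.} The terms of \eqref{series} are $n^{2\kappa/s^2+o(1)}$. If $2\kappa>-s^2$, the series diverges, and \eqref{power} with $u(t)=1/t$ shows that the system is recurrent. If $2\kappa<-s^2$, the series converges. In this case take $u(t)=-t^\vartheta$ with $\max(-2,2\kappa/s^2)<\vartheta<-1$. Then \eqref{power} shows that the system is transient.

It remains to consider $2\kappa=-s^2$. Put $\bar\xi=1+\xi$ and, for $t\ge1$,
$$
\varsigma(t)=\lambda(1-\lambda)+\E\frac{\zeta^2t}{t+\bar\xi},\qquad \delta(t)=t\varsigma'(t)=\E\frac{\zeta^2t\bar\xi}{(t+\bar\xi)^2}.
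$$
Then $\varsigma(t)\uparrow s^2$, $\delta(t)\to0$, $|t\delta'(t)|\le\delta(t)$ and $\delta(t)\ge1/(Ct)$. The function $\delta(t)/t$ is decreasing and integrable. Also,
\begin{equation}\label{delta}
|\varsigma(n)-s_n^2|\le\E\,\zeta^2\min(\bar\xi/n,\,n/\bar\xi)\le4\delta(n).
\end{equation}
For a real number $H$, let
$$
U_H(t)=\exp\int_1^t\frac{2\kappa+H\delta(z)}{z\,\varsigma(z)}\,dz .
$$
By \eqref{delta} and the integrability of $\delta(t)/t$, the ratio of $U_H(n)$ to the $n$th term of \eqref{series} is bounded away from $0$ and $\infty$. Further, $tU_H'/U_H\to-1$ and $t^2U_H''/U_H\to2$. So $U_H$ is integrable if and only if \eqref{series} holds.

Put $u=U_H$ if the series diverges, and $u=-U_H$ if it converges. Then $u$ is admissible with $\gamma=0$ and $M=3$ for a suitable $t_0=t_0(H)$. For large $q$,
$$
\Big|f(q+\zeta)-f(q)-\zeta u(q)-\frac{u'(q)}2\,\frac{\zeta^2q}{q+\bar\xi}\Big|\le C\,\frac{|u(q)|}q\,\zeta^2\min\Big(\frac{\bar\xi}q,\frac q{\bar\xi}\Big),
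$$
where $C$ does not depend on $H$. For $\bar\xi\le q$ this is Taylor's formula. For $\bar\xi>q$ it follows from $|f(q+\zeta)-f(q)-\zeta u(q)|\le2\zeta|u(q)|$ and $\zeta\ge\bar\xi/2$.

Take expectations, and use \eqref{delta} and $w(q)\le C|u(q)|\delta(q)/q$. For all large $q$ we obtain
$$
\A f(q)+C_0w(q)\le\frac{\varsigma(q)u'(q)}2-\frac{\kappa u(q)}q+C\frac{|u(q)|\delta(q)}q=\frac{\delta(q)}q\Big(\frac H2u(q)+C|u(q)|\Big),
$$
and $C$ is still independent of $H$. Choose $H=-2C$ if $u>0$, and $H=2C$ if $u<0$. Then the right-hand side vanishes. By Lemma \ref{l5}, the system is recurrent if the series diverges and transient if it converges. Theorem \ref{t1} is proved.

\section{Proof of Theorem \ref{t2}}

The state is now a pair $(q,v)$, where $v$ is the number of charged messages. Since $p<1$ and $\mu>0$, the empty state is accessible from every state, and arbitrarily large backlogs are accessible from it. Let $\Sigma_T=\sum_{n<T}S_n$. We first show that, for fixed $T$,
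\begin{align}
\limsup_{q\to\infty}\ \sup_{v\le q}\E_{(q,v)}\Sigma_T&\le T\lambda_++3/p,\label{up}\\
\liminf_{q\to\infty}\E_{(q,v)}\Sigma_T&\ge T\lambda_--v-2/p\quad\text{for each }v.\label{low}
\end{align}

Take any sequence of initial states with $q\to\infty$. Pass to a subsequence along which $v$ converges in $\Z_+\cup\{\infty\}$ and $q\mu(q+i)\to c_i\in[c_-,c_+]$ for every $i\in\Z$. By induction on $n$ and Poisson's theorem, the process $(q_n-q_0,v_n,S_n)$ converges in finite-dimensional distributions. In the limit, the number of messages charged in slot $n$ is Poisson with mean $c_{q_n-q_0}$, where Poisson$(\infty)$ means $\infty$. Because $p<1$, the value $v_n=\infty$ is absorbing and produces no successes. So it is enough to bound $\E\Sigma_T$ for the limiting process with a finite initial value $v$.

Call the $v$ initial charges \emph{old}. Let $\mathcal G_n$ be generated by the arrivals, the use of the old charges and the numbers of other transmissions, all before slot $n$. Then $q_n-q_0$ is $\mathcal G_n$-measurable. By Poisson splitting and induction, given $\mathcal G_n$, the number of other charges present is Poisson with mean $z_n/p$, where
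$$
z_0=0,\qquad z_{n+1}=(1-p)z_n+pc_{q_n-q_0}.
$$
Thus exactly one of them is used in slot $n$ with conditional probability $\Lambda(z_n)$.

For $n\ge1$, $z_n$ is $1-(1-p)^n$ times a point of $[c_-,c_+]$. Since $0\le\Lambda\le1$ and $|z\Lambda'(z)|\le1$, we have $|\Lambda((1-\varepsilon)z)-\Lambda(z)|\le2\varepsilon$ for $0\le\varepsilon<1$. Hence
$$
T\lambda_--2/p\le\sum_{n<T}\Lambda(z_n)\le T\lambda_++2/p .
$$
The old charges destroy at most $v$ successes, which proves \eqref{low}. They create a success only in a slot where exactly one of them is used. With $t_n=p(1-p)^n$, the mean number of such slots is
$$
\sum_nvt_n(1-t_n)^{v-1}\le\frac1p\sum_n\int_{t_{n+1}}^{t_n}v(1-t)^{v-1}\,dt\le\frac1p .
$$
This proves \eqref{up}.

Let $\lambda>\lambda_+$, and choose $T$ with $T(\lambda-\lambda_+)>3/p+2$. By \eqref{up}, there is $N>T$ such that $\E_x(q_T-q_0)\ge1$ whenever $q_0>N$. We have $-T\le q_T-q_0\le\sum_{n<T}\xi_n$, so these increments are bounded below and uniformly integrable. Hence there is $\varepsilon>0$ such that $\E_xe^{-\varepsilon(q_T-q_0)}\le1$ whenever $q_0>N$. By the supermartingale inequality, from any such state the sequence $q_{jT}$ stays above $N$ forever with positive probability. On this event the system never empties, so it is transient.

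Let $\lambda<\lambda_-$. Then $c_+<\infty$, and $(q+1)\mu(q)$ is bounded. Therefore $\E v_T\le(1-p)^Tv+C_1$, where $C_1$ does not depend on $T$ or on the initial state. Choose $T$ with $(1-p)^T\le1/2$ and $T(\lambda_--\lambda)>2/p+2C_1+2$. The drift of $q+2v$ over $T$ steps is at most
$$
T\lambda-\E_{(q,v)}\Sigma_T-v+2C_1 .
$$
This is at most $-1$ if $v\ge T\lambda+2C_1+1$. For the finitely many other values of $v$, it is at most $-1$ for large $q$, by \eqref{low}. So the system is stable, and Theorem \ref{t2} is proved.

\section{Conclusion}

For harvesting probabilities of the form \eqref{mu}, and under condition (A), we have classified the system for every input law with mean in $(0,1)$. The threshold depends only on the rate at which harvested energy is turned into transmissions. At the threshold, the backlog has an effective drift $-\kappa/q$ and an effective variance $s^2$. The battery capacity enters only through the constant $\beta$, which is the same for all $m\ge2$.

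For unit batteries without self-discharge and $p<1$, no harvesting function of the backlog supports an input rate above $1/e$. The rate $1/e$ itself cannot be stabilised by a function of the form \eqref{mu}. We have not settled this single rate for arbitrary $\mu$.

\end{document}
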